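# MULTIDIMENSIONAL DENSITY ESTIMATION UNDER $L_p$-LOSS: ONE RANDOM NORMALIZING FACTOR OPTIMAL AT EVERY CONFIDENCE LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the optimal random normalizing factor, in the sense of Lepski, for estimating a multidimensional density under a hypothesis of independence. The result covers every dimension $d\ge2$, every anisotropic Hölder smoothness and every $L_p$-loss with $1\le p<\infty$. One procedure is optimal for all confidence levels and all partitions of the coordinates into independent blocks at once, and its estimator is adaptive. The random rate changes form at a critical value of $p$, where we find the exact logarithmic factor. For $p>2$ and very high confidence, it is polynomially faster than the minimax rate of testing independence.

**AMS Subject Classification:** 62G07; 62G10; 62G15; 62G20.

**Keywords:** density estimation, random normalizing factor, independence structure, adaptive estimation, confidence sets, $L_p$-loss.

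## 1 Introduction

Minimax rates of density estimation deteriorate quickly with the dimension. Independence between coordinates permits faster estimation, but the gain can enter a confidence statement only if the data certify it. Lepski [14] formalized this requirement by normalizing the loss with an observable quantity, called a random normalizing factor (RNF). Hoffmann and Lepski [9] developed the theory for anisotropic Gaussian white noise.

Yodé [21, Theorem 3.2] treated the density model under the hypothesis that all $d$ coordinates are independent. At confidence level $1-\alpha_n$ he obtained the optimal random rate
$$\big(n^{-1}\sqrt{\log(2/\alpha_n)}\big)^{2\beta/(4\beta+d)}.\tag{1.1}$$
His theorem concerns the $L_2$-loss and isotropic smoothness $\beta$. It assumes $d>2$, $\beta>d/4$ and $\alpha_n\sim n^{-a}$ with $a$ below a bound that is at most 1. The procedure depends on $\alpha_n$.

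We remove these restrictions and solve the problem for all $L_p$-losses and all independence structures. Three new features appear.

- The level need not be chosen: a single RNF is optimal for all sequences $\alpha_n$.
- In the isotropic case, the term (1.1) persists exactly for $p<2+d/(2\beta)$. Another power takes over above this value, and a logarithm is necessary at it.
- For $p>2$, the scheme of [14, 21], which chooses between two estimators by a test, can be suboptimal. At some levels it gives no improvement over the minimax rate, although a polynomial improvement is possible.

### 1.1 Statistical setting

We observe independent vectors $X_1,\dots,X_n$ with density $f$ on $[0,1]^d$, $d\ge2$. Fix $\beta\in(0,\infty)^d$, $L>0$ and $S>1$, and put $m_i=\lceil\beta_i\rceil-1$. Let $\Sigma$ be the set of densities $f\le S$ whose derivatives $\partial_i^lf$, $0\le l\le m_i$, are continuous and satisfy
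$$\Big|f(x+s\mathbf e_i)-\sum_{l=0}^{m_i}\partial_i^lf(x)\frac{s^l}{l!}\Big|\le L|s|^{\beta_i},\qquad i=1,\dots,d,\tag{1.2}$$
whenever $x$ and $x+s\mathbf e_i$ lie in the cube. Here $(\mathbf e_i)$ is the canonical basis. As in [21], the class is known.

When the $\beta_i$ are equal, $\Sigma$ contains the isotropic Hölder class on the cube used in [21]. The densities in our lower bounds belong to that smaller class, so all our results hold for it too.

For $I\subset\{1,\dots,d\}$, let $f_I$ be the marginal density of the coordinates $x_I$. For a partition $\mathcal P$ of $\{1,\dots,d\}$, put
$$f_{\mathcal P}(x)=\prod_{I\in\mathcal P}f_I(x_I),\qquad \Sigma_{\mathcal P}=\{f\in\Sigma:f=f_{\mathcal P}\}.$$
The partition with one block gives $\Sigma$. The partition into singletons gives the hypothesis of [21].

### 1.2 Minimax approach

Put $\gamma_I=\sum_{i\in I}1/\beta_i$ and $\gamma=\sum_{i=1}^d1/\beta_i$. For $1\le p<\infty$, the minimax $L_p$-rates on $\Sigma$ and on $\Sigma_{\mathcal P}$ are
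$$\varphi_n=n^{-1/(2+\gamma)},\qquad \psi_n(\mathcal P)=\max_{I\in\mathcal P}n^{-1/(2+\gamma_I)}.$$
These rates are known (see [17]) and also follow from the proofs below. In the isotropic case $\gamma=d/\beta$, and independence replaces $d$ by the size of the largest block.

### 1.3 Adaptive approach

Lepski [15], for the sup-norm, and Rebelles [17], for $L_p$, constructed estimators that adapt to an unknown partition. Their accuracy depends on $f$ and is not observable.

Observable accuracy is the subject of the theory of adaptive confidence sets. In $L_2$ we mention Baraud [1], Robins and van der Vaart [18], and Bull and Nickl [5]. For $p=2$ and a fixed level, our rate is the one to be expected from the general construction in [18]. Carpentier [6] studied $L_p$-balls adapting to smoothness in a univariate Gaussian model, at a fixed level.

Minimax tests of independence in $L_2$ are given in [3, 12], and Kim [11] determines the effect of small error probabilities on uniformity testing in $L_1$. The change of regime in $p$ found below is of the kind described by Ingster and Suslina [10] for Gaussian signal detection, and we borrow their sparse priors. Theorem 3.4 shows, however, that testing rates do not determine the answer to our problem.

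### 1.4 Organization of the paper

Section 2 recalls the optimality criterion. Section 3 gives the procedure and the theorems. Section 4 contains the lemmas needed for the upper bound, and Section 5 completes the proofs.

## 2 Minimax risks with random normalizing factors

Let $\Omega_n$ be the set of statistics with values in $(0,\varphi_n]$. For $\rho_n\in\Omega_n$, an estimator $\tilde f_n$ and $q>0$, put
$$R_n(\tilde f_n,\rho_n)=\sup_{f\in\Sigma}\mathbb E_f\big(\rho_n^{-1}\|\tilde f_n-f\|_p\big)^q.$$
If this risk is at most $R$, then the $L_p$-ball with center $\tilde f_n$ and radius $(R/\varepsilon)^{1/q}\rho_n$ has coverage at least $1-\varepsilon$ on all of $\Sigma$. The following definitions come from [9, 14].

**Definition 2.1.** The characteristic of $\rho_n$ on $\Sigma_{\mathcal P}$ at level $\alpha\in(0,1)$ is
$$x_n(\rho_n;\mathcal P,\alpha)=\inf\Big\{x\in(0,\varphi_n]:\inf_{f\in\Sigma_{\mathcal P}}\mathbb P_f(\rho_n\le x)\ge1-\alpha\Big\}.$$

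**Definition 2.2.** Let $0<\alpha_n\le1-\delta$ for a fixed $\delta>0$. The factor $\rho_n^*\in\Omega_n$ is $\alpha_n$-optimal with respect to $\Sigma_{\mathcal P}$, and $f_n^*$ is $\alpha_n$-adaptive, if

(i) $\limsup_nR_n(f_n^*,\rho_n^*)<\infty$;

(ii) $\inf_{\tilde f_n}R_n(\tilde f_n,\rho_n)\to\infty$ whenever $x_n(\rho_n;\mathcal P,\alpha_n)/x_n(\rho_n^*;\mathcal P,\alpha_n)\to0$.

By a *pre-test procedure* we mean one which, when a test of $\Sigma_{\mathcal P}$ of level $\alpha_n$ accepts, returns a function of the form $\prod_{I\in\mathcal P}g_I(x_I)$ and announces a deterministic accuracy $a_n$. The procedure of [21] is of this type.

## 3 Main results

Put
$$N=n\varphi_n^2=n^{\gamma/(2+\gamma)},\qquad p_*=2+\gamma/2,\qquad \ell=\log^2n.$$
For $t>0$, write $\tau=\min(1,t/N)$ and define
$$r_n(t)=\varphi_n\times\begin{cases}\tau^{1/(2p_*)},&1\le p<p_*,\\ \big(\tau\log(e/\tau)\big)^{1/(2p_*)},&p=p_*,\\ \tau^{1/(2p)},&p_*<p<\infty.\end{cases}$$
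This function is strictly increasing on $(0,N]$, equals $\varphi_n$ on $[N,\infty)$, and satisfies $r_n(2t)\le2r_n(t)$. The optimal characteristic will be
$$\Phi_n(\mathcal P,\alpha)=\psi_n(\mathcal P)\vee r_n\big(\log(2/\alpha)\big).\tag{3.1}$$

We describe the procedure for $p\ge2$. For $p<2$ we use the procedure built for $p=2$.

**Approximation spaces.** For an integer $j\ge0$, let $\mathcal D_j$ be the partition of the cube into dyadic rectangles with sides $2^{-\lceil j/\beta_i\rceil}$. Its cardinality $M_j$ lies between $2^{j\gamma}$ and $2^{j\gamma+d}$. Let $\mathcal V_j$ consist of the functions which, on each rectangle, are polynomials of degree at most $m_i$ in $x_i$ for every $i$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j$. A superscript $I$ denotes the same objects in the variables $x_I$.

For $0<t\le N$, put
$$j_I=\Big\lceil\frac{\log_2n}{2+\gamma_I}\Big\rceil,\qquad J=\Big\lceil\frac{\log_2n}{2+\gamma}\Big\rceil,\qquad J_t=\Big\lceil\frac{\log_2(n/\sqrt t)}{p_*}\Big\rceil.$$
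Since $\sqrt N/n=\varphi_n^{p_*}$, we have $J_t\ge J$. Choose an orthonormal basis $(e_\lambda)_{\lambda\in\Lambda_J}$ of $\mathcal V_J$ and, for $j>J$, an orthonormal basis $(e_\lambda)_{\lambda\in\Lambda_j}$ of $\mathcal V_j\ominus\mathcal V_{j-1}$. Working rectangle by rectangle, we arrange that each $e_\lambda$, $\lambda\in\Lambda_j$, is supported in one element of $\mathcal D_{j-1}$.

**Product estimators.** Let $\hat f_I$ be the empirical projection estimator of $f_I$ on $\mathcal V^I_{j_I}$, truncated to $[0,S]$, and let $\hat f_{\mathcal P}=\prod_{I\in\mathcal P}\hat f_I$. Write $\mathcal P\wedge\mathcal P'$ for the common refinement of two partitions. With the constant $K$ of Lemma 4.2, set
$$\hat B(\mathcal P)=\max_{\mathcal P'}\big(\|\hat f_{\mathcal P'}-\hat f_{\mathcal P\wedge\mathcal P'}\|_p-2K\psi_n(\mathcal P')\big)_+.$$
Let $\bar f_n=\hat f_{\bar{\mathcal P}}$, where $\bar{\mathcal P}$ minimizes $\hat B(\mathcal P)+2K\psi_n(\mathcal P)$. This is a version of the selection rule of [15, 17].

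**Correction for dependence.** Fix $\mathcal P$, which we omit from the notation for the moment, and put $u=f-f_{\mathcal P}$. We sample from $f_{\mathcal P}$ by recombining observations, a standard device (see [2]).

Form $3k$ disjoint groups of $d+1$ observations, where $k=\lfloor n/(3d+3)\rfloor$. In group $i$, let $U_i$ be the first observation. Build $V_i$ by copying the blocks of $\mathcal P$ from distinct remaining observations. The pairs $(U_i,V_i)$ are independent with density $f\otimes f_{\mathcal P}$. Put
$$D_i(h)=h(U_i)-h(V_i),\qquad \nu_l(h)=\frac1k\sum_{i=(l-1)k+1}^{lk}D_i(h),\quad l=1,2,3.$$

Let $Z_\lambda=\sqrt n\,\nu_1(e_\lambda)$ for $\lambda\in\Lambda_J$. For $t$ in $\mathcal T=\{1,2,4,\dots\}\cap[1,N]$, define
$$b_t=(N/t)^{1/(4p)},\qquad \hat u_t=n^{-1/2}\sum_{\lambda\in\Lambda_J}Z_\lambda\mathbf 1\{|Z_\lambda|>b_t\}e_\lambda.$$

**Certification.** For $\lambda\in\Lambda_j$, $J\le j\le J_t$, introduce the weights
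$$w_\lambda=2^{-j(p-2)}\omega_\lambda,\qquad \omega_\lambda=\begin{cases}\big(1\vee(|Z_\lambda|\wedge b_t)\big)^{p-2},&j=J,\\1,&j>J.\end{cases}$$
Put $h_t=\sum_\lambda w_\lambda\nu_2(e_\lambda)e_\lambda$, the sum running over these levels. Let $\mathcal A_t$ be the event that
$$\sum_{i=2k+1}^{3k}D_i(h_t)\le\Big(2t\sum_{i=2k+1}^{3k}D_i(h_t)^2\Big)^{1/2}\tag{3.2}$$
and, if $t\le\ell$, that also $\hat u_t=0$.

Sample splitting followed by studentization, as in (3.2), comes from the cross U-statistics of [13, 20]. The random weights allow this quadratic statistic to control the $L_p$-error of $\hat u_t$.

**The procedure.** Restore the index $\mathcal P$. Among the pairs $(\mathcal P,t)$ for which $\mathcal A_{\mathcal P,t}$ holds, let $(\hat{\mathcal P},\hat t)$ minimize $\psi_n(\mathcal P)\vee r_n(t)$. Ties are always broken in a fixed order. Define
$$\rho_n^*=\psi_n(\hat{\mathcal P})\vee r_n(\hat t),\qquad f_n^*=\begin{cases}\bar f_n,&\hat t\le\ell,\\ \hat f_{\hat{\mathcal P}}+\hat u_{\hat{\mathcal P},\hat t},&\hat t>\ell.\end{cases}$$
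If there is no such pair, put $\rho_n^*=\varphi_n$ and $f_n^*=\bar f_n$. Neither $\alpha$ nor $q$ enters the construction, and $\rho_n^*$ does not use $L$ or $S$.

**Theorem 3.1.** *Let $d\ge2$, $\beta\in(0,\infty)^d$, $1\le p<\infty$, $q>0$ and $\delta\in(0,1)$. There are $C,c,n_0>0$ such that the following hold for all $n\ge n_0$ and every partition $\mathcal P$.*

*(i) $R_n(f_n^*,\rho_n^*)\le C$.*

*(ii) $x_n(\rho_n^*;\mathcal P,\alpha)\le2\Phi_n(\mathcal P,\alpha)$ for every $\alpha\in(0,1)$.*

*(iii) For every $\alpha\in(0,1-\delta]$, every $\rho_n\in\Omega_n$ and every estimator $\tilde f_n$,*
$$R_n(\tilde f_n,\rho_n)\ge c\Big(\frac{\Phi_n(\mathcal P,\alpha)}{x_n(\rho_n;\mathcal P,\alpha)}\Big)^q.$$

*Hence $\rho_n^*$ is $\alpha_n$-optimal and $f_n^*$ is $\alpha_n$-adaptive with respect to every $\Sigma_{\mathcal P}$, for every sequence $0<\alpha_n\le1-\delta$.*

**Remark 3.2.** For $p<p_*$ and $t\le N$, we have $r_n(t)=(\sqrt t/n)^{2/(4+\gamma)}$. For isotropic smoothness and full independence, (3.1) is therefore of order (1.1) for all $d\ge2$ and all $\beta>0$, as long as $\log(2/\alpha_n)\le N$. This includes the case $d=2$, left open in [21, Remark 3.3].

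For any finite $p$ and any partition with at least two blocks, the order $\varphi_n$ can be improved if and only if $\log(1/\alpha_n)=o(N)$. Unlike [21], we do not give an explicit value for the constant in (i).

The estimator is also adaptive in the usual sense. In [21, Theorem 3.4] this required a particular choice of $\alpha_n$.

**Theorem 3.3.** *For every $\mathcal P$, $1\le p<\infty$ and $q>0$,*
$$\limsup_{n\to\infty}\sup_{f\in\Sigma_{\mathcal P}}\mathbb E_f\big(\psi_n(\mathcal P)^{-1}\|f_n^*-f\|_p\big)^q<\infty.$$

The next result shows that a correction such as $\hat u_t$ is needed.

**Theorem 3.4.** *Let $2<p<\infty$, let $\mathcal P$ have at least two blocks, and let $\alpha\le1-\delta$ satisfy $t=\log(2/\alpha)\le n$. Put*
$$s_n(t)=(t/n)^{(1+\gamma/p)/(2+\gamma)}.$$
*There are $c>0$, independent of $n$ and $\alpha$, and $f\in\Sigma$ with the following properties. The $L_p$-distance from $f$ to every function $\prod_{I\in\mathcal P}g_I(x_I)$ is at least $cs_n(t)$. Every test of $\Sigma_{\mathcal P}$ of level $\alpha$ accepts under $f$ with probability at least $1-\alpha^{1/4}$.*

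Thus the minimax rate of testing is at least of order $s_n(t)$. So is the accuracy $a_n$ of any pre-test procedure with bounded risk. In the range
$$n^{\gamma/(p+\gamma)}\le t\ll n^{\gamma/(2+\gamma)}$$
we have $s_n(t)\ge\varphi_n$, whereas $\Phi_n(\mathcal P,\alpha)=o(\varphi_n)$. For example, take $d=2$, $\beta=(1,1)$, $p=6$ and $t=n^{1/4}$. Pre-testing cannot improve on $\varphi_n=n^{-1/4}$, while the optimal characteristic is $n^{-13/48}$.

For $p=\infty$, no RNF improves on the classical rate $(\log n/n)^{1/(2+\gamma)}$. This is an obstruction of the type found by Low [16], and we include it for completeness. Write $\mathbb P_0$ for the law of the sample under the uniform density, which belongs to every $\Sigma_{\mathcal P}$.

**Proposition 3.5.** *Let $p=\infty$. If a positive statistic $\rho_n$ satisfies $\mathbb P_0(\rho_n\le x)\ge\delta$, then for large $n$ and every $\tilde f_n$,*
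$$R_n(\tilde f_n,\rho_n)\ge c\,x^{-q}(\log n/n)^{q/(2+\gamma)}.$$

## 4 Preliminary results

From now on $n$ is large. Constants do not depend on $n$, $f$, $t$ or $\alpha$. Except in Lemma 4.1, we assume $p\ge2$ in this section.

Besides the inequalities of Hoeffding and Bernstein, we use two standard tools. Rosenthal's inequality [19] states that, for independent centered variables and $s\ge2$,
$$\mathbb E\Big|\sum Y_i\Big|^s\le C_s\Big[\Big(\sum\mathbb EY_i^2\Big)^{s/2}+\sum\mathbb E|Y_i|^s\Big].$$

The second is a consequence of Bousquet's form [4] of Talagrand's inequality. Let $Y_1,\dots,Y_k$ be i.i.d. in a finite-dimensional normed space, with $\|Y_1\|\le B$. Suppose that $\mathbb Ey(Y_1)^2\le\sigma^2$ for all linear forms $y$ of norm at most 1. Then $T=\|k^{-1}\sum(Y_i-\mathbb EY_i)\|$ satisfies
$$\mathbb P\big(T>2\mathbb ET+C\sigma\sqrt{x/k}+CBx/k\big)\le e^{-x},\qquad x>0.\tag{4.1}$$

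By equivalence of norms on polynomials of bounded degree,
$$\|v\|_\infty\le C\sqrt{M_j}\,\|v\|_2,\qquad v\in\mathcal V_j.\tag{4.2}$$
Each rectangle of $\mathcal D_{j-1}$ supports a bounded number of the $e_\lambda$, $\lambda\in\Lambda_j$. Therefore $|\Lambda_j|\le CM_j$ and
$$\Big\|\sum_{\Lambda_j}c_\lambda e_\lambda\Big\|_p^p\le CM_j^{p/2-1}\sum_{\Lambda_j}|c_\lambda|^p,\qquad\Big\|\sum_{\Lambda_j}c_\lambda e_\lambda\Big\|_\infty\le C\sqrt{M_j}\max_{\Lambda_j}|c_\lambda|.\tag{4.3}$$
We also have $N\le M_J\le CN$ and, for deterministic $h$,
$$\mathbb E_fD_i(h)=\langle h,u\rangle,\qquad\mathbb E_fD_i(h)^2\le C\|h\|_2^2,\qquad|D_i(h)|\le2\|h\|_\infty.\tag{4.4}$$

Put
$$a=2^{-J(p-2)},\qquad H_t^2=\sum_{j=J}^{J_t}2^{-2j(p-2)}M_j.$$
In particular, $a\sqrt N\le H_t$.

**Lemma 4.1.** *Let $p\ge1$ and $f\in\Sigma$.*

*(a) The quantities $\|f_I-\Pi_j^If_I\|_\infty$ and $\|u-\Pi_ju\|_\infty$ are at most $C2^{-j}$.*

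*(b) For $0<t\le N$, we have $2^{-J_t}\le r_n(t)$ and $\sqrt t\,H_t/n\asymp r_n(t)^p$.*

*Proof.* (a) Write $\Pi_j=P_1\cdots P_d$, where $P_i$ is the projection in the variable $x_i$. Each $P_i$ acts interval by interval, reproduces polynomials of degree $m_i$, and is bounded in sup-norm uniformly in $j$. Hence (1.2) gives $\|f-P_if\|_\infty\le C2^{-j}$. The identity
$$\mathrm{Id}-\Pi_j=\sum_iP_1\cdots P_{i-1}(\mathrm{Id}-P_i)$$
then yields $\|f-\Pi_jf\|_\infty\le C2^{-j}$.

The polynomial approximation (1.2) passes to $f_I$ by integration. It then passes to $f_{\mathcal P}$, with constant $LS^{d-1}$, because only one factor depends on $x_i$. The same argument therefore applies to these functions.

(b) We have $\sqrt t/n=\varphi_n^{p_*}\sqrt\tau$. Thus $2^{-J_t}\le\varphi_n\tau^{1/(2p_*)}\le r_n(t)$ and $J_t-J+1\asymp\log(e/\tau)$. Moreover,
$$H_t^2\asymp\sum_{j=J}^{J_t}4^{j(p_*-p)}.$$
So $H_t$ is of order $2^{J_t(p_*-p)}$ if $p<p_*$, of order $\sqrt{\log(e/\tau)}$ if $p=p_*$, and of order $\varphi_n^{p-p_*}$ if $p>p_*$. Multiplying by $\sqrt t/n$ gives the claim. ∎

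**Lemma 4.2.** *There is a constant $K$ such that, for all $f\in\Sigma$, the event*
$$\mathcal G=\big\{\|\hat f_{\mathcal P}-f_{\mathcal P}\|_p\le K\psi_n(\mathcal P)\text{ for all }\mathcal P\big\}$$
*has probability at least $1-Ce^{-\ell}$. On $\mathcal G$,*
$$\|\bar f_n-f\|_p\le C\min_{\mathcal P}\big(\|f-f_{\mathcal P}\|_p+\psi_n(\mathcal P)\big).\tag{4.5}$$

*Proof.* Fix $I$ and put $M=M^I_{j_I}$, so that $\sqrt{M/n}\asymp2^{-j_I}\asymp n^{-1/(2+\gamma_I)}$. Before truncation, $\hat f_I$ is the mean of the functions $Y_i=\sum_ee(X_{i,I})e$, where $e$ runs through an orthonormal basis of $\mathcal V^I_{j_I}$.

Each $Y_i$ is bounded by $CM$ and supported in the rectangle containing $X_{i,I}$. Hence $\|Y_i\|_p\le CM^{1-1/p}$. Rosenthal's inequality, applied at each point and integrated, gives $\mathbb ET\le C\sqrt{M/n}$ for the $L_p$-norm $T$ of the centered mean.

By (4.2), $\|v\|_p\le CM^{1/2-1/p}\|v\|_2$ on $\mathcal V^I_{j_I}$. If $y$ is in the unit ball of the dual of $L_p$, duality gives
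$$\mathbb E\langle y,Y_1\rangle^2\le S\|\Pi^I_{j_I}y\|_2^2\le CM^{1-2/p}.$$
Now (4.1), with $x=\ell$, gives $T\le C\sqrt{M/n}$ with probability at least $1-e^{-\ell}$. The bias is bounded by Lemma 4.1, and truncation can only reduce the error. Telescoping the products of bounded factors proves the first claim.

Marginalization contracts $L_p$-norms on the cube, and $(f_{\mathcal P})_{\mathcal P'}=f_{\mathcal P\wedge\mathcal P'}$. Another telescoping gives
$$\|f_{\mathcal P'}-f_{\mathcal P\wedge\mathcal P'}\|_p\le C\|f-f_{\mathcal P}\|_p.$$
Since $\psi_n(\mathcal P\wedge\mathcal P')\le\psi_n(\mathcal P')$, it follows that $\hat B(\mathcal P)\le C\|f-f_{\mathcal P}\|_p$ on $\mathcal G$. Finally, comparing both estimators with $\hat f_{\mathcal P\wedge\bar{\mathcal P}}$,
$$\|\bar f_n-\hat f_{\mathcal P}\|_p\le\hat B(\mathcal P)+2K\psi_n(\bar{\mathcal P})+\hat B(\bar{\mathcal P})+2K\psi_n(\mathcal P)\le2\hat B(\mathcal P)+4K\psi_n(\mathcal P).$$
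This proves (4.5). ∎

In the remaining lemmas, $\mathcal P$ is fixed.

**Lemma 4.3.** *If $f\in\Sigma_{\mathcal P}$ and $t\in\mathcal T$, then $\mathbb P_f(\mathcal A_t^c)\le2e^{-t}$.*

*Proof.* Given the first $2k$ pairs, the variables $D_i(h_t)$, $i>2k$, are independent and symmetric. Condition also on their absolute values. Hoeffding's inequality then shows that (3.2) fails with probability at most $e^{-t}$.

Let $t\le\ell$. The $Z_\lambda$ are centered. By (4.2), (4.4) and Bernstein's inequality, $\max_\lambda|Z_\lambda|\le C\ell$ outside an event of probability at most $CNe^{-2\ell}\le e^{-t}$. Since $b_t\ge(N/\ell)^{1/(4p)}>C\ell$, we then have $\hat u_t=0$. ∎

Now let $f\in\Sigma$ be arbitrary. Put
$$\theta_\lambda=\langle u,e_\lambda\rangle,\qquad Q_t=\sum_{j=J}^{J_t}\sum_{\Lambda_j}w_\lambda\theta_\lambda^2.$$
For $\lambda\in\Lambda_J$, put $\mu_\lambda=\sqrt n\,\theta_\lambda$ and $\xi_\lambda=Z_\lambda-\mu_\lambda$. Since $\omega_\lambda\ge1$,
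$$a\sum_{\Lambda_J}\mu_\lambda^2\le a\sum_{\Lambda_J}\omega_\lambda\mu_\lambda^2\le nQ_t.\tag{4.6}$$
Define
$$\Xi=1+\frac1N\sum_{\Lambda_J}(1+|\xi_\lambda|)^{3p}+\frac{\sum_{\Lambda_J}\mu_\lambda^2|\xi_\lambda|^{p-2}}{\sum_{\Lambda_J}\mu_\lambda^2},$$
with the conventions $0/0=0$ and $0^0=1$. This variable depends only on the first $k$ pairs, and it does not depend on $t$.

Rosenthal's inequality gives $\mathbb E_f|\xi_\lambda|^s\le C_s(1+(N/n)^{s/2-1})\le2C_s$ for $s\ge2$. By Jensen's inequality,
$$\sup_{f\in\Sigma}\mathbb E_f\Xi^s\le C'_s\qquad\text{for all }s\ge1.\tag{4.7}$$

**Lemma 4.4.** *For every $t\in\mathcal T$ and every realization of the sample,*
$$\|\hat u_t-u\|_p^p\le C\,\Xi\,\big(Q_t+r_n(t)^p\big).$$

*Proof.* With $\Delta_j=\Pi_j-\Pi_{j-1}$, write
$$u-\hat u_t=(\Pi_Ju-\hat u_t)+\sum_{J<j\le J_t}\Delta_ju+(u-\Pi_{J_t}u).$$
By Lemma 4.1, the last term has norm at most $Cr_n(t)$.

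*The middle term.* We claim that the $p$-th power of its norm is at most $CQ_t$. For $p=2$ this follows from Parseval's identity. For $p>2$ we use a splitting argument in the manner of Hedberg [8].

At a given point, put $y_j=|\Delta_ju|$ for $J<j\le J_t$. Then $y_j\le C_02^{-j}$ by Lemma 4.1. Suppose $y=\sum y_j>0$, and choose $j_0\in\mathbb Z$ with $y/4<C_02^{-j_0}\le y/2$. Then $\sum_{j>j_0}y_j\le y/2$. By the Cauchy–Schwarz inequality,
$$\frac{y^2}4\le\Big(\sum_{j\le j_0}2^{j(p-2)}\Big)\sum_j2^{-j(p-2)}y_j^2\le Cy^{2-p}\sum_j2^{-j(p-2)}y_j^2.$$
Multiplying by $y^{p-2}$ and integrating proves the claim.

*The first term.* Put $\hat\mu_\lambda=Z_\lambda\mathbf 1\{|Z_\lambda|>b_t\}$. By (4.3),
$$\|\Pi_Ju-\hat u_t\|_p^p\le\frac{Ca}n\sum_{\Lambda_J}|\hat\mu_\lambda-\mu_\lambda|^p.$$
There are three cases.

- If $|Z_\lambda|\le b_t$, the summand is $|\mu_\lambda|^p\le C\mu_\lambda^2(\omega_\lambda+|\xi_\lambda|^{p-2})$.
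- If $|Z_\lambda|>b_t$ and $|\xi_\lambda|\le b_t/2$, then $|\mu_\lambda|\ge|\xi_\lambda|$. The summand is $|\xi_\lambda|^p\le\mu_\lambda^2|\xi_\lambda|^{p-2}$.
- If $|Z_\lambda|>b_t$ and $|\xi_\lambda|>b_t/2$, the summand is at most $(2/b_t)^{2p}|\xi_\lambda|^{3p}=4^p\sqrt{t/N}\,|\xi_\lambda|^{3p}$.

Summing and using (4.6), we obtain
$$\|\Pi_Ju-\hat u_t\|_p^p\le C\,\Xi\,\big(Q_t+a\sqrt{Nt}/n\big).$$
Since $a\sqrt N\le H_t$, Lemma 4.1(b) completes the proof. ∎

**Lemma 4.5.** *For $f\in\Sigma$, $t\in\mathcal T$ and $1\le x\le\ell$,*
$$\mathbb P_f\big(\mathcal A_t\cap\{Q_t>C\,\Xi\,(1+x/t)\,r_n(t)^p\}\big)\le Ce^{-x}.$$

*Proof.* Condition on the first $k$ pairs. This fixes the weights, $Q_t$ and $\Xi$. Drop the index $t$ from $Q,H,b,h$, and put
$$\bar h=\sum_\lambda w_\lambda\theta_\lambda e_\lambda,\qquad W^2=\sum_\lambda w_\lambda^2,\qquad\bar w=ab^{p-2}.$$
Since $b^{p-2}\le N^{1/4}$, we have
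$$\max_\lambda w_\lambda\le\bar w\le HN^{-1/4},\qquad\|\bar h\|_2^2\le\bar wQ\le ab^{2p}Q.\tag{4.8}$$

*Step 1: sup-norms.* The grids $\mathcal D_{j-1}$, $J\le j\le J_t$, contain polynomially many rectangles in total. By Bernstein's inequality, with probability at least $1-e^{-\ell}$, every rectangle of each $\mathcal D_{j-1}$ contains at most $C(n/M_j+\ell)$ of the points $U_i,V_i$, $k<i\le2k$. On this event, by (4.2) and the boundedness of $u$,
$$|\nu_2(e_\lambda)|+|\theta_\lambda|\le C\big(M_j^{-1/2}+\ell\sqrt{M_j}/n\big),\qquad\lambda\in\Lambda_j.$$
The quantity $\sqrt{M_j}\max_{\Lambda_j}w_\lambda$ is at most $H$ for $j>J$, and at most $HN^{1/4}$ for $j=J$. Also $\sqrt{M_{J_t}}\le Cn^{\gamma/(4+\gamma)}$. Summing (4.3) over the levels gives
$$\|h\|_\infty+\|\bar h\|_\infty\le CH\big(N^{-1/4}+\ell n^{-1/4}+\ell n^{-4/(4+\gamma)}\big)\le H/\ell.\tag{4.9}$$

*Step 2: the $L_2$-norm.* The function $h-\bar h$ is the centered mean of $Y_i=\sum_\lambda w_\lambda D_i(e_\lambda)e_\lambda$, $k<i\le2k$. By (4.4), $\mathbb E\|h-\bar h\|_2^2\le CW^2/n$, and we may take $\sigma=C\bar w$ in (4.1). At each level only a bounded number of the $D_i(e_\lambda)$ are nonzero, so $\|Y_i\|_2\le C(\bar w\sqrt N+H)$. By (4.1) and (4.8), with probability at least $1-e^{-\ell}$,
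$$\|h-\bar h\|_2\le C(W+H)/\sqrt n.$$

For $\lambda\in\Lambda_J$, we have $\omega_\lambda^2\le b^{2p}\mu_\lambda^2$ if $|\mu_\lambda|\ge1$, and $\omega_\lambda^2\le(1+|\xi_\lambda|)^{3p}$ otherwise. By (4.6),
$$W^2\le C\,\Xi H^2+ab^{2p}nQ.$$
Together with (4.8), this gives
$$\|h\|_2+\|\bar h\|_2\le C\Big(\sqrt{ab^{2p}Q}+H\sqrt{\Xi/n}\Big).\tag{4.10}$$

*Step 3: the event $\mathcal A_t$.* Observe that $\langle h,u\rangle=\nu_2(\bar h)$, which has mean $Q$. We apply Bernstein's inequality to this variable. We then apply it, given also the second group of pairs, to $\nu_3(h)$ and to $\sum_{i>2k}D_i(h)^2$. Outside an event of probability $Ce^{-x}$,
$$Q\le\langle h,u\rangle+C\sqrt{x/n}\,\|\bar h\|_2+Cx\|\bar h\|_\infty/n,$$
$$\langle h,u\rangle\le\nu_3(h)+C\sqrt{x/n}\,\|h\|_2+Cx\|h\|_\infty/n,$$
$$\sum_{i>2k}D_i(h)^2\le C\big(n\|h\|_2^2+x\|h\|_\infty^2\big).$$

Put $s=t+x$. On $\mathcal A_t$, these three bounds, (3.2), (4.9) and (4.10) imply
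$$Q\le C\sqrt{s\,ab^{2p}Q/n}+C\sqrt{s\,\Xi}\,H/n.$$
Solving for $Q$ gives $Q\le Cs\,ab^{2p}/n+C\sqrt{s\,\Xi}\,H/n$. Since $ab^{2p}=a\sqrt{N/t}\le H/\sqrt t$, we conclude that
$$Q\le C\,\Xi\,\frac st\cdot\frac{\sqrt t\,H}n.$$
Lemma 4.1(b) finishes the proof. ∎

## 5 Proofs of the main results

### 5.1 Upper bound

We may assume $p\ge2$. Indeed, for $p<2$ the rates are those for $p=2$, and $\|\cdot\|_p\le\|\cdot\|_2$.

#### 5.1.1 Proof of Theorem 3.1(i)

Fix $\mathcal P$ and put
$$G=\max_{t\in\mathcal T}\frac{\mathbf 1_{\mathcal A_t}Q_t}{\Xi\,r_n(t)^p}.$$
For $y\ge1$, apply Lemma 4.5 with $x=\min(ty,\ell)$ and sum over $t\in\mathcal T$. This gives
$$\mathbb P_f(G>Cy)\le Ce^{-y}+Ce^{-\ell}\log n.$$
Moreover, $G$ is bounded by a fixed power of $n$, because $Q_t\le N^{1/4}\|u\|_2^2$ and $r_n(t)\ge2^{-J_t}\ge n^{-1/2}/2$. So every moment of $G$ is bounded, uniformly in $n$ and $f$. By Lemma 4.4 and (4.7), the same is true of
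$$\Gamma=\max_{\mathcal P,\,t}\ \mathbf 1_{\mathcal A_{\mathcal P,t}}\frac{\|\hat u_{\mathcal P,t}-(f-f_{\mathcal P})\|_p}{r_n(t)}.$$

We claim that on $\mathcal G$,
$$\|f_n^*-f\|_p\le C(1+\Gamma)\rho_n^*.\tag{5.1}$$

- If no event $\mathcal A_{\mathcal P,t}$ holds, use (4.5) with the one-block partition.
- If $\hat t\le\ell$, then $\hat u_{\hat{\mathcal P},\hat t}=0$, so $\|f-f_{\hat{\mathcal P}}\|_p\le\Gamma r_n(\hat t)$. Use (4.5) with $\hat{\mathcal P}$.
- If $\hat t>\ell$, then $\|f_n^*-f\|_p\le K\psi_n(\hat{\mathcal P})+\Gamma r_n(\hat t)$ by the triangle inequality.

We always have $\|f_n^*-f\|_\infty\le Cn$ and $\rho_n^*\ge n^{-1/2}$. The event $\mathcal G^c$ therefore contributes at most $Cn^{3q/2}e^{-\ell}=o(1)$ to the risk. ∎

#### 5.1.2 Proof of Theorem 3.1(ii)

Let $t$ be the smallest element of $\{1,2,4,\dots\}$ with $t\ge\log(2/\alpha)$. Then $t\le2\log(2/\alpha)$, so
$$\psi_n(\mathcal P)\vee r_n(t)\le2\Phi_n(\mathcal P,\alpha).$$
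If $t>N$, the left side equals $\varphi_n$, which always bounds $\rho_n^*$. If $t\le N$, it bounds $\rho_n^*$ on $\mathcal A_{\mathcal P,t}$. By Lemma 4.3, this event has probability at least $1-2e^{-t}\ge1-\alpha$ for every $f\in\Sigma_{\mathcal P}$. ∎

#### 5.1.3 Proof of Theorem 3.3

Let $f\in\Sigma_{\mathcal P}$, and let $t_0$ be the largest element of $\mathcal T$ not exceeding $\ell$. The complement of $\mathcal G\cap\mathcal A_{\mathcal P,t_0}$ has probability at most $Ce^{-\ell/2}$, and its contribution is negligible as above.

Suppose that $\mathcal G\cap\mathcal A_{\mathcal P,t_0}$ holds. If $\hat t\le\ell$, then (4.5) gives $\|f_n^*-f\|_p\le C\psi_n(\mathcal P)$. If $\hat t>\ell$, then
$$r_n(t_0)<r_n(\hat t)\le\rho_n^*\le\psi_n(\mathcal P)\vee r_n(t_0).$$
This forces $\rho_n^*\le\psi_n(\mathcal P)$, and (5.1) concludes the proof. ∎

### 5.2 Lower bound

Here $p\ge1$. We use a small constant $\kappa\in(0,1/2]$, independent of $n$ and $\alpha$. The constants $C$ do not depend on $\kappa$. The constants $c$ and the terms $o(1)$ may depend on $\kappa$, but are uniform in $\alpha$.

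#### 5.2.1 Construction of a family of densities

Let $m=\max_im_i$. By [7], there is a compactly supported $\Psi\in C^{m+1}(\mathbb R)$ with zero integral such that the functions $\Psi(2^j\cdot-l)$, $j,l\in\mathbb Z$, are pairwise orthogonal and nonzero. After an integer translation, its support lies in $[0,2^A]$ for some integer $A\ge0$. Put $\chi=\Psi(2^A\cdot)/\|\Psi\|_\infty$. The copies of $\chi$ rescaled to distinct dyadic intervals are orthogonal.

For $B\in\mathcal D_j$ with lower corner $z$ and sides $s_i$, define
$$g_B(x)=\kappa2^{-j}\prod_{i=1}^d\chi\Big(\frac{x_i-z_i}{s_i}\Big).$$
These functions have zero integral, and $g_B\perp g_{B'}$ for distinct rectangles. Furthermore,
$$\|g_B\|_p^p=c\,2^{-jp}/M_j,\qquad\|g_B\|_2^2\le\kappa^24^{-j}/M_j\le\kappa^22^{-j(2+\gamma)}.\tag{5.2}$$

The derivative $\partial_i^{m_i}g_B$ is $(\beta_i-m_i)$-Hölder in $x_i$, with constant at most $C\kappa2^{-j}s_i^{-\beta_i}\le C\kappa$. Consider $1+\sum\pm g_B$, where the sum runs over disjoint rectangles, possibly of different levels. An increment between two points involves at most two terms, so the Hölder constant at most doubles. By Taylor's formula, this function belongs to $\Sigma$ when $\kappa$ is small.

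In the isotropic case the same argument applies to all derivatives of order $m$, which gives membership in the class of [21]. The construction can also be carried out in the variables $x_I$ alone.

The next lemma is a version of Assouad's argument that holds with probability close to one.

**Lemma 5.1.** *Let $g_1,\dots,g_R$ be nonzero functions carried by disjoint sets $B_l$, with $\int g_l=0$, $|g_l|\le1/2$ and $n\|g_l\|_2^2\le\kappa^2$. Put $v_l=\|g_l\|_p^p$ and $v=\sum v_l$. Draw $f=1+\sum\varepsilon_lg_l$ with independent uniform signs, and then draw the sample from $f$. For every estimator $\tilde f_n$,*
$$\mathbb P\big(\|\tilde f_n-f\|_p^p<v/4\big)\le4\max_lv_l/v+8\kappa.$$

*Proof.* Let $\hat\varepsilon_l$ be the sign for which $1+\hat\varepsilon_lg_l$ is closest to $\tilde f_n$ in $L_p(B_l)$. If $\hat\varepsilon_l\ne\varepsilon_l$, the error of $\tilde f_n$ in $L_p(B_l)$ is at least $\|g_l\|_p$. With $F=v^{-1}\sum v_l\hat\varepsilon_l\varepsilon_l$, we therefore have
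$$\|\tilde f_n-f\|_p^p\ge v(1-F)/2.$$

Two sign vectors differing only at $l$ give sample laws with Kullback–Leibler divergence at most $8n\|g_l\|_2^2$. By Pinsker's inequality, their total variation distance is at most $2\kappa$. For $l\ne l'$, conditioning on all signs except $\varepsilon_l$ gives $|\mathbb E\,\varepsilon_l\varepsilon_{l'}\hat\varepsilon_l\hat\varepsilon_{l'}|\le2\kappa$. Hence $\mathbb EF^2\le\max_lv_l/v+2\kappa$. The result follows from $\mathbb P(F>1/2)\le4\mathbb EF^2$. ∎

**Lemma 5.2.** *Let $\alpha\le1-\delta$ and $\mathbb P_0(\mathcal B)\ge1-\alpha$. Suppose that two independent draws $f,f'$ from a prior on $\Sigma$ satisfy*
$$\mathbb E\exp\big(n\langle f-1,f'-1\rangle\big)\le\exp\big(\kappa^2\log(2/\alpha)\big).\tag{5.3}$$
*If $\kappa$ is small enough in terms of $\delta$, then under the corresponding mixture,*
$$\mathbb P(\mathcal B)\ge1-\alpha^{1/4}\ge\delta/4.$$

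*Proof.* The second moment under $\mathbb P_0$ of the likelihood ratio of the mixture is $\mathbb E(1+\langle f-1,f'-1\rangle)^n$. It is bounded by the left side of (5.3), and hence by $\alpha^{-1/2}$ for small $\kappa$. The Cauchy–Schwarz inequality gives $\mathbb P(\mathcal B^c)\le\alpha^{1/4}$. ∎

#### 5.2.2 Proof of Theorem 3.1(iii)

Let $\mathcal B=\{\rho_n\le x_n(\rho_n;\mathcal P,\alpha)\}$. By right-continuity of distribution functions, $\mathbb P_f(\mathcal B)\ge1-\alpha$ on $\Sigma_{\mathcal P}$. Put $t=\min(N,\log(2/\alpha))$. It suffices to find, for $z=\psi_n(\mathcal P)$ and for $z=r_n(t)$, a prior on $\Sigma$ under which
$$\mathbb P\big(\mathcal B\cap\{\|\tilde f_n-f\|_p\ge cz\}\big)\ge\delta/8.\tag{5.4}$$

**The term $\psi_n(\mathcal P)$.** Choose $I\in\mathcal P$ with the largest $\gamma_I$. Apply Lemma 5.1 to the functions $g_B$, $B\in\mathcal D^I_{j_I}$, built in the variables $x_I$. The resulting densities depend only on $x_I$, so they lie in $\Sigma_{\mathcal P}$ and $\mathbb P(\mathcal B)\ge\delta$. By the analogue of (5.2), we have $n\|g_B\|_2^2\le\kappa^2$, $v\ge c\psi_n(\mathcal P)^p$ and $\max v_l/v=o(1)$. This proves (5.4) for small $\kappa$.

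**The term $r_n(t)$.** Define the set of levels
$$\mathcal J=\begin{cases}\{J_t\},&p<p_*,\\ \{J+(m+1)l:l=0,1,\dots\}\cap[J,J_t],&p=p_*,\\ \{J\},&p>p_*.\end{cases}$$
The spacing $m+1$ ensures that different levels have different rectangles. For $j\in\mathcal J$, put
$$\pi_j=\frac{\kappa2^{jp_*}}n\sqrt{\frac t{|\mathcal J|}}.$$
By the definition of $J_t$, $\sum_j\pi_j\le C\kappa<1$.

Mark each rectangle $B\in\mathcal D_j$, $j\in\mathcal J$, independently with probability $\pi_j$, and let $\zeta_B$ be the indicator of the mark. Put $\eta_B=1$ if $B$ is marked and lies in no larger marked rectangle, and $\eta_B=0$ otherwise. With independent uniform signs $\varepsilon_B$, set
$$f=1+\sum_B\eta_B\varepsilon_Bg_B.$$
The retained rectangles are disjoint, so $f\in\Sigma$.

*The event $\mathcal B$ keeps positive probability.* For $B\in\mathcal D_j$, write $\sigma_j=n\|g_B\|_2^2$. Since $j\ge J$, (5.2) gives $\sigma_j\le\kappa^2$. It also gives $M_j\pi_j^2\sigma_j^2\le\kappa^6t/|\mathcal J|$, because $2^{2jp_*}\le16^jM_j$.

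We use orthogonality, average over the signs, and then use $\eta_B\le\zeta_B$. With $j(B)$ the level of $B$,
$$\begin{aligned}\mathbb E\,e^{n\langle f-1,f'-1\rangle}&=\mathbb E\prod_B(\cosh\sigma_{j(B)})^{\eta_B\eta'_B}\le\mathbb E\prod_B(\cosh\sigma_{j(B)})^{\zeta_B\zeta'_B}\\&=\prod_{j\in\mathcal J}\big(1+\pi_j^2(\cosh\sigma_j-1)\big)^{M_j}\le\exp\Big(\sum_{j\in\mathcal J}M_j\pi_j^2\sigma_j^2\Big)\le e^{\kappa^6t}.\end{aligned}$$
Lemma 5.2 yields $\mathbb P(\mathcal B)\ge\delta/4$.

*The loss is large.* Put $v_B=\|g_B\|_p^p$ and $\bar v=\mathbb E\sum_B\zeta_Bv_B$. By (5.2) and the three cases in the proof of Lemma 4.1(b),
$$\bar v=c\,\frac{\sqrt t}{n\sqrt{|\mathcal J|}}\sum_{j\in\mathcal J}2^{j(p_*-p)}\ge c\,\frac{\sqrt t\,H_t}n\ge c\,r_n(t)^p.$$
Also $M_j\pi_j\ge\kappa\sqrt{Nt/|\mathcal J|}$, where $t\ge\log2$ and $|\mathcal J|\le C\log n$. Therefore
$$\max_Bv_B/\bar v\le\max_j(M_j\pi_j)^{-1}=o(1).$$

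The variance of $\sum\zeta_Bv_B$ is at most $\bar v\max_Bv_B$. By Chebyshev's inequality, $\sum\zeta_Bv_B\ge3\bar v/4$ with probability $1-o(1)$. Each rectangle has at most one ancestor at each level, so
$$\mathbb E\sum_B(\zeta_B-\eta_B)v_B\le\bar v\sum_j\pi_j\le C\kappa\bar v.$$
By Markov's inequality, it follows that $\sum\eta_Bv_B\ge\bar v/2$ with probability at least $1-C\kappa-o(1)$.

Lemma 5.1, applied conditionally on $(\eta_B)$, now gives
$$\mathbb P\big(\|\tilde f_n-f\|_p^p<\bar v/8\big)\le C\kappa+o(1).$$
For small $\kappa$ and large $n$, this is at most $\delta/8$. Together with $\mathbb P(\mathcal B)\ge\delta/4$, it proves (5.4). ∎

#### 5.2.3 Proof of Theorem 3.4

Take $j=\lceil\log_2(n/t)/(2+\gamma)\rceil$, one rectangle $B\in\mathcal D_j$, and $f=1+g_B$. By (5.2), $n\|g_B\|_2^2\le\kappa^2t$. Lemma 5.2, applied to the point mass at $f$, gives the assertion about tests.

Fix $I\in\mathcal P$ and view the restriction of $f$ to $B$ as a kernel in $(x_I,x_{I^c})$. It has the form $1\otimes1+g'\otimes g''$, where $g'$ and $g''$ have zero integral. Its nonzero singular values are therefore $|B|^{1/2}$ and $\|g_B\|_2\le|B|^{1/2}$.

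A product function $g=\prod_{I\in\mathcal P}g_I$ in $L_p$ is a kernel of rank at most one. By the Schmidt–Eckart–Young theorem, its $L_2(B)$-distance to $f$ is at least the second singular value $\|g_B\|_2$. Hölder's inequality on $B$ gives
$$\|f-g\|_p\ge|B|^{1/p-1/2}\|g_B\|_2\ge c\,2^{-j(1+\gamma/p)}\ge c\,s_n(t).\qquad∎$$

#### 5.2.4 Proof of Proposition 3.5

Take $j=\lceil\log_2(n/\log n)/(2+\gamma)\rceil$ and $f=1+g_B$, with $B$ uniform on $\mathcal D_j$. By (5.2), the likelihood ratio of the mixture has second moment at most $1+n^{\kappa^2}/M_j$ under $\mathbb P_0$. This tends to 1 for small $\kappa$. The mixture is therefore at total variation distance $o(1)$ from $\mathbb P_0$.

Put $z=\kappa2^{-j}/2$. One of the events
$$\{\rho_n\le x,\ \|\tilde f_n-1\|_\infty\ge z\},\qquad\{\rho_n\le x,\ \|\tilde f_n-1\|_\infty<z\}$$
has $\mathbb P_0$-probability at least $\delta/2$. If it is the first, the risk at the uniform density is at least $(\delta/2)(z/x)^q$. If it is the second, that event has probability at least $\delta/4$ under the mixture. On it, $\|\tilde f_n-f\|_\infty\ge z$, because $\|f-1\|_\infty=2z$. In both cases,
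$$R_n(\tilde f_n,\rho_n)\ge(\delta/4)(z/x)^q.\qquad∎$$
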